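# Sparse Navigable Graphs in Euclidean Space: The √2 Threshold and a log log n Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the bicriteria guarantee of Khanna, Padaki, and Waingarten for sparse navigable graphs can be improved on Euclidean data of unrestricted dimension. Given $n$ points and constants $\beta\ge\alpha\ge1$, the task is to build, in polynomial time, an $\alpha$-navigable graph whose sparsity competes with that of the best $\beta$-navigable graph. In general metrics there are two regimes: ratio $1$ is achievable for $\beta\ge2\alpha$, and ratio $o(\log n)$ is NP-hard for $\beta<2\alpha$.

In Euclidean space, we show that the threshold for constant-factor approximation is $\sqrt2\,\alpha$. Above it, the slow-preprocessing version of DiskANN has a constant ratio. Below it, no constant ratio is possible unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The logarithmic barrier does not extend up to the threshold, however: we give an $O(\log\log n)$-approximation for $\beta$ slightly below $\sqrt2\,\alpha$.

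Assuming $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(n^{O(\log n)})$, we prove a matching $\Omega(\log\log n)$ lower bound for every $\alpha\ge1.17$. For $\alpha=1$, the same assumption gives infinitely many regimes. Every iterated logarithm is an achievable ratio for some $\beta<\sqrt2$, and every $\beta<\sqrt2$ has an iterated logarithm as a lower bound. All results hold for both maximum out-degree and average degree.

## 1 Introduction

Graph-based nearest neighbor search stores a dataset as a directed graph and answers a query by walking greedily toward it. Indyk and Xu [IX23] showed that, for $\alpha>1$, the following property makes such walks short and accurate.

**Definition 1.1 ($\alpha$-Navigability).** Let $(P,\mathsf d)$ be a finite metric space and $\alpha\ge1$. A directed graph on $P$ is *$\alpha$-navigable* if, for all distinct $s,t\in P$, some out-neighbor $u$ of $s$ satisfies $\mathsf d(u,t)<\mathsf d(s,t)/\alpha$.

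Degrees control both storage and the cost of each step, so one wants the sparsest such graph. Two lines of work lead to our questions.

**The Set Cover Barrier.** Khanna, Padaki, and Waingarten [KPW26] and Conway et al. [CDF+26a] showed that the sparsest navigable graph can be approximated within $O(\log n)$, and that $o(\log n)$ is NP-hard. For $\alpha=1$, the hardness holds on Euclidean inputs [CDF+26a]. The logarithmic ratio is now achievable in $\widetilde O(n^2)$ time for every $\alpha$ [CZ26b].

**Bicriteria Approximation.** A relaxation introduced in [KPW26] compares an $\alpha$-navigable output with the sparsest $\beta$-navigable graph, where $\beta\ge\alpha$. That paper gives a fast $O(\log n)$-approximation for $\beta=2\alpha(1+\varepsilon)$, later extended to $\beta=\alpha(1+\varepsilon)$ [CDF+26b].

Chen and Zhang [CZ26a] determined what the relaxation buys in general metrics. At $\beta=2\alpha$, the slow-preprocessing version of DiskANN [SDK+19, IX23], called Slow-DiskANN, has ratio $1$. For every $\beta<2\alpha$, ratio $o(\log n)$ remains NP-hard.

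**Motivating Questions and Contributions.** Search graphs are usually built on high-dimensional Euclidean vectors. To our knowledge, no bicriteria hardness of approximation was known there for any fixed $\beta>\alpha$. We ask:

- How much relaxation does a constant-factor approximation require in Euclidean space?
- With less relaxation than that, is the Set Cover ratio optimal?

The answer to the first question is a factor of $\sqrt2$. The answer to the second is no: for a range of parameters, the optimal ratio is $\Theta(\log\log n)$.

### 1.1 Overview of Results

Throughout, $\alpha$ and $\beta$ are constants, the dimension is part of the input, and $\log^{(j)}$ is the $j$-fold logarithm. Lower bounds that grow with $n$ use the assumption
$$\mathsf{NP}\not\subseteq\mathsf{BPTIME}\big(n^{O(\log n)}\big).\tag{A}$$

**The Threshold Is $\sqrt2\,\alpha$ (Theorems 1 and 3).** Slow-DiskANN has a constant ratio whenever $\beta>\sqrt2\,\alpha$. For every $\alpha\ge1$ and $\beta<\sqrt2\,\alpha$, no polynomial-time algorithm has a constant ratio unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

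**A Tight $\log\log n$ Regime (Theorems 2 and 3).** For every $\alpha$, ratio $O(\log\log n)$ is achievable on an interval of $\beta$ below the threshold. Under (A), this is optimal when $\alpha\ge1.17$. For smaller $\beta$ we prove a lower bound of $(\log n)^{\Omega(1)}$. At the commonly used value $\alpha=1.2$, the results under (A) are as follows.

| Range of $\beta$ | Best ratio in Euclidean space | In general metrics [CZ26a] |
|---|---|---|
| $1.2\le\beta\le1.48$ | $(\log n)^{\Theta(1)}$ | $\Theta(\log n)$ |
| $1.69\le\beta<1.2\sqrt2$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| $1.2\sqrt2<\beta<2.4$ | $O(1)$ | $\Theta(\log n)$ |

**Infinitely Many Regimes at $\alpha=1$ (Theorems 2 and 3).** For each $j$, some $\beta<\sqrt2$ admits ratio $O(\log^{(j)}n)$. Under (A), each $\beta<\sqrt2$ requires ratio $\Omega(\log^{(J)}n)$ for some $J$. The approximability therefore changes infinitely often as $\beta$ approaches $\sqrt2$.

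We do not locate the boundaries between the non-constant regimes. We also leave open whether a constant ratio is possible at $\beta=\sqrt2\,\alpha$ exactly.

**Techniques and Related Work.** The iterated logarithms arise because every candidate out-neighbor is also a target. Near the threshold, a neighbor $u$ that serves many well-separated targets must lie near their centroid. Any edge that makes enough progress toward $u$ then serves almost all of those targets. An algorithm can exploit this by covering a fractional solution first. A hard instance must accordingly hide a cover of the targets, a cover of the candidate neighbors, and so on.

Covering the centers recursively is the idea behind the $O(\log^*n)$-approximation for asymmetric $k$-center [PV98]. The matching lower bound [CGH+05] chains Set Cover instances. Our main task is to realize such a chain with Euclidean distances.

We use instances in which $p$-sets must be covered by their $(p-1)$-subsets. The relevance of these to geometric hardness was identified by Cohen-Addad, Karthik, and Lee [CKL22]. We do not assume their Johnson Coverage Hypothesis. Instead, we transfer an arbitrary hypergraph to such an instance, with a restricted family of allowed subsets. This step is in the spirit of transference to sparse random sets [CG16], and its proof uses the conditioning method of [Mon08, RT12]. The final replication of roots and gadgets follows [KPW26].

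### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 analyzes Slow-DiskANN, and Section 4 gives the algorithms below the threshold. Section 5 proves the lower bounds. Appendix A derives their starting point from Label Cover.

## 2 Preliminaries

### 2.1 The Bicriteria Problem

**Definition 2.1 (Bicriteria Approximation [KPW26]).** An $\alpha$-navigable graph on $P$ is an *$(\alpha,\beta)$-bicriteria $c$-approximation* if its cost is at most $c$ times that of every $\beta$-navigable graph on $P$. The cost is either the maximum out-degree or the average degree.

Fix a source $s$ and translate it to the origin. For $u,t\in P\setminus\{s\}$, say that $u$ *$\alpha$-covers* $t$ if $\|u-t\|<\|t\|/\alpha$. In particular, each point covers itself. A graph is $\alpha$-navigable exactly when the out-neighbors of every source $\alpha$-cover all other points.

Let $k_\beta(s)$ be the size of a smallest $\beta$-cover for $s$. Our algorithms find an $\alpha$-cover of size at most $c\cdot k_\beta(s)$ for each $s$, which gives ratio $c$ under both objectives.

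### 2.2 Pruning and Separated Sets

For $T\subseteq P\setminus\{s\}$, the procedure $\mathrm{Prune}_\alpha(T)$ scans $T$ in order of increasing norm. It keeps a point if no previously kept point $\alpha$-covers it. The output $\alpha$-covers $T$ and is *$\alpha$-separated*, meaning that distinct kept points satisfy
$$\|t-t'\|\ge\max\{\|t\|,\|t'\|\}/\alpha .$$
Slow-DiskANN gives $s$ the out-neighborhood $\mathrm{Prune}_\alpha(P\setminus\{s\})$.

**Claim 2.2.** *Let $Q$ be $\alpha$-separated, scaled so that $\mathbb E_{t\in Q}\|t\|^2=1$. Let $c$ be its centroid and $v=\mathbb E_{t\in Q}\|t-c\|^2$. Then*
$$v\ge\frac{1-1/|Q|}{2\alpha^2},\qquad\text{and}\qquad \mathbb E_{t\in Q}\|y-t\|^2=\|y-c\|^2+v\quad\text{for every }y.$$

*Proof.* The identity follows by expanding around $c$. For the inequality,
$$v=\frac1{2|Q|^2}\sum_{t\ne t'}\|t-t'\|^2\ge\frac1{2|Q|^2}\sum_{t\ne t'}\frac{\|t\|^2}{\alpha^2}=\frac{|Q|-1}{2\alpha^2|Q|}.\qquad\square$$

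## 3 A Constant Ratio for Slow-DiskANN Above $\sqrt2\,\alpha$

We begin with the easy side of the threshold. The proof is the charging argument of [CZ26a], with the triangle inequality replaced by a classical Euclidean packing bound (see [Ran55]).

**Theorem 1.** *Let $\alpha\ge1$ and $\beta>\sqrt2\,\alpha$. On Euclidean inputs, Slow-DiskANN returns an $(\alpha,\beta)$-bicriteria $\frac{\beta^2}{\beta^2-2\alpha^2}$-approximation under both objectives.*

*Proof.* Fix $s$ and a point $u$ of a smallest $\beta$-cover. Let $Q$ consist of the chosen out-neighbors that $u$ $\beta$-covers. If $Q$ is nonempty, Claim 2.2 with $y=u$ gives
$$\frac{1-1/|Q|}{2\alpha^2}\le v<\frac1{\beta^2}.$$
Hence $|Q|<\beta^2/(\beta^2-2\alpha^2)$. Sum over $u$. $\square$

## 4 Sublogarithmic Approximation Below $\sqrt2\,\alpha$

**Theorem 2.** *On Euclidean inputs, the following $(\alpha,\beta)$-bicriteria ratios are achievable in deterministic polynomial time, under both objectives.*

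1. *For every $\alpha\ge1$, there is $\beta_0<\sqrt2\,\alpha$ such that ratio $O(\log\log n)$ is achievable for all $\beta\ge\beta_0$. One may take $\beta_0=1.4$ for $\alpha=1$, and $\beta_0=1.69$ for $\alpha=1.2$.*
2. *For $\alpha=1$ and every fixed $j$, there is $\beta<\sqrt2$ for which ratio $O(\log^{(j)}n)$ is achievable.*

**Algorithm Overview.** Fix $s$ and write $k=k_\beta(s)$. We compute a fractional $\beta$-cover and spend $O(k\log\log n)$ edges to cover all but a $1/\log n$ fraction of *its mass*. Targets that rely heavily on the remaining mass have a fractional cover of value $O(k/\log n)$, so greedy covers them with $O(k)$ edges. A geometric argument shows that pruning handles all other targets with $O(k)$ edges. The first step is itself a covering problem, which permits recursion.

### 4.1 From Covering a Neighbor to Covering Its Targets

For $\alpha,\gamma\in[1,\beta]$, say that $\gamma$ *transfers to* $\alpha$ if
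$$r+\frac{r+\sqrt{1-1/(2\alpha^2)}}{\gamma}<\sqrt{\frac1{\alpha^2}-\frac1{\beta^2}},\qquad\text{where } r=\sqrt{\max\Big\{0,\ \frac1{\beta^2}-\frac1{2\alpha^2}\Big\}}.\tag{1}$$

**Lemma 4.1.** *If $\gamma$ transfers to $\alpha$, there is a constant $q_0$ with the following property. Suppose $h$ $\gamma$-covers $u$. Let $Q$ be an $\alpha$-separated set whose points are all $\beta$-covered by $u$, and none of which is $\alpha$-covered by $h$. Then $|Q|\le q_0$.*

*Proof.* Normalize as in Claim 2.2, and apply its identity with $y=0,u,h$. This gives
$$\|c\|^2=1-v,\qquad \|u-c\|^2<\beta^{-2}-v,\qquad \|h-c\|^2\ge\alpha^{-2}-v>\alpha^{-2}-\beta^{-2}.$$
So $\|h-c\|$ exceeds the right side of (1). On the other hand, $\|h-u\|<\|u\|/\gamma$ implies
$$\|h-c\|\le\|u-c\|+\frac{\|u-c\|+\|c\|}{\gamma}.$$
Substituting $v\ge(1-1/|Q|)/(2\alpha^2)$ bounds this by a quantity that tends to the left side of (1) as $|Q|\to\infty$. Hence $|Q|$ is bounded in terms of $\alpha,\beta,\gamma$. $\square$

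### 4.2 Recursive Partial Covers

A *$\gamma$-procedure of cost $\varphi$* is a polynomial-time algorithm that takes nonnegative weights on $P\setminus\{s\}$ and an integer $R\ge2$. It returns $O(k\varphi(R))$ points that $\gamma$-cover all but a $1/R$ fraction of the weight.

If a set has a fractional $\beta$-cover of value $y$, each step of weighted greedy covers at least a $1/y$ fraction of its remaining weight. Thus $\lceil y\ln R\rceil$ steps leave at most a $1/R$ fraction. In particular, greedy is a $\beta$-procedure of cost $\ln R$.

Given a $\gamma$-procedure, consider the following algorithm.

> **Algorithm 1: $\mathrm{Transfer}(w,R)$**
>
> 1. Compute an optimal fractional $\beta$-cover $(x_u)$ of $P\setminus\{s\}$.
> 2. Run the $\gamma$-procedure with weights $x$ and parameter $R'=\lceil2+\ln R\rceil$, obtaining $N_1$. Let $B$ be the set of points that $N_1$ does not $\gamma$-cover.
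> 3. Let $T$ consist of the targets $t$ with $\sum\{x_u: u\in B,\ u\ \beta\text{-covers }t\}\ge1/2$. Greedily $\beta$-cover all but a $1/R$ fraction of $w(T)$, obtaining $N_2$.
> 4. Apply $\mathrm{Prune}_\alpha$ to the targets outside $T$ that $N_1$ does not $\alpha$-cover, obtaining $N_3$.
> 5. Return $N_1\cup N_2\cup N_3$.

**Lemma 4.2.** *If $\gamma$ transfers to $\alpha$ and the given procedure has cost $\varphi$, then Algorithm 1 is an $\alpha$-procedure of cost $1+\varphi(\lceil2+\ln R\rceil)$.*

*Proof.* Every target outside $T$ is $\alpha$-covered. Since $\beta\ge\alpha$, so is all but a $1/R$ fraction of $w(T)$. It remains to bound the size of the output.

By assumption, $|N_1|=O(k\varphi(R'))$. Since $\sum_u x_u\le k$, we have $x(B)\le k/R'$. Doubling $x$ on $B$ gives a fractional $\beta$-cover of $T$, so $|N_2|\le\lceil(2k/R')\ln R\rceil\le2k$.

Each $t\in N_3$ is $\beta$-covered by points outside $B$ of total $x$-mass more than $1/2$. Each $u\notin B$ is $\gamma$-covered by some $h\in N_1$, and this $h$ does not $\alpha$-cover any point of $N_3$. By Lemma 4.1, $u$ $\beta$-covers at most $q_0$ points of $N_3$. Double counting gives $|N_3|/2\le q_0k$. $\square$

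*Proof of Theorem 2.* Suppose $\beta=\gamma_1\ge\dots\ge\gamma_j=\alpha$ and each $\gamma_i$ transfers to $\gamma_{i+1}$. Start from greedy and apply Lemma 4.2 a total of $j-1$ times. With unit weights and $R=n$, the result is a complete $\alpha$-cover of size $O(k\log^{(j)}n)$.

For the first statement, take $\gamma=\beta=\sqrt2\,\alpha$. Then $r=0$, and (1) reduces to $\sqrt{1-1/(2\alpha^2)}<1$. By continuity, (1) also holds for some $\gamma=\beta=\beta_0<\sqrt2\,\alpha$. Larger $\beta$ only increases $k_\beta(s)$. For $(\alpha,\beta_0)=(1,1.4)$, the two sides of (1) are $0.678\ldots$ and $0.699\ldots$. For $(1.2,1.69)$, they are $0.563\ldots$ and $0.586\ldots$.

For the second statement, first set $\beta=\sqrt2$. Every $\gamma\in(1,\sqrt2]$ transfers to $1$, and hence, by continuity, to some number in $(1,\gamma)$. This gives a chain $\sqrt2=\gamma_1>\dots>\gamma_j=1$ for any $j\ge2$. Its finitely many strict inequalities survive a small decrease of $\beta=\gamma_1$. $\square$

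## 5 Hardness Below $\sqrt2\,\alpha$

**Theorem 3.** *Fix $1\le\alpha\le\beta<\sqrt2\,\alpha$. Consider randomized polynomial-time $(\alpha,\beta)$-bicriteria algorithms, under either objective, for Boolean vectors with the Euclidean distance.*

1. *No constant ratio is achievable unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *Under (A), there are $J\ge2$ and $c>0$ such that ratio $c\log^{(J)}n$ is not achievable.*
3. *If $\alpha\ge1.17$, statement 2 holds with $J=2$.*
4. *Under (A), if $\beta^2<\alpha^2-1+\sqrt{\alpha^4+1}$, there is $c>0$ such that ratio $(\log n)^c$ is not achievable.*

The reduction passes through a layered covering problem.

**Definition 5.1 (Towers).** A *tower of depth $J$* consists of set families $\mathcal X_0,\dots,\mathcal X_J$ and a budget $k\ge1$. For some integer $p$, all members of $\mathcal X_j$ have size $p-j$. Below, $D$ ranges over subfamilies of $\bigcup_j\mathcal X_j$.

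- The tower is *cheap* if there is $D$ with $|D|\le k$ such that, for every $j<J$, each member of $\mathcal X_j$ contains a member of $D\cap\mathcal X_{j+1}$.
- The tower is *$C$-expensive* if $|D|\ge Ck$ whenever each member of $\mathcal X_0$ contains or equals a member of $D$.

A cheap tower lets us cover every layer from the next one. In an expensive tower, even the first layer cannot be covered cheaply using all layers together.

Write $\exp^{(j)}$ for the $j$-fold iterate of $x\mapsto2^x$.

**Lemma 5.2.** *Fix $J\ge1$. Given a 3SAT formula of size $m$ and an integer $C\ge2$, a randomized algorithm constructs a tower of depth $J$ such that, with probability at least $1-2/C$:*

- *the tower is cheap if the formula is satisfiable, and $C$-expensive otherwise;*
- *$|\mathcal X_0|\le M_J\,k$, where $M_J=\exp^{(J)}(O(C))$.*

*The algorithm runs in time $m^{\tau}$ and has $p\le\tau$. Here $\tau=\mathrm{poly}(C)$ for $J=1$, and $\tau=\exp^{(J-1)}(O(C))$ for $J\ge2$.*

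We first deduce Theorem 3 from this lemma. Sections 5.2 and 5.3 then prove the lemma.

### 5.1 Reduction from Towers to Sparsest Navigable Graph

Write $a=\alpha^2$ and $b=\beta^2$. Call $(\alpha,\beta)$ *$J$-feasible* if there are offsets $0=\omega_0\le\omega_1\le\dots\le\omega_J$ with
$$\begin{aligned}
b\,(2^{-j-1}+\omega_{j+1}-\omega_j)&<a-1+2^{-j}+\omega_j&&(0\le j<J),\\
b\cdot2^{-J}&<a-1+2^{-J}+\omega_J.
\end{aligned}\tag{2}$$

The inequalities are strict, and decreasing $\alpha$ only makes the algorithm's task easier. We may therefore assume that $a\ge1$ and the offsets are rational. Choose a rational $\nu>0$ so that (2) still holds with $2b\nu$ added to every left side. Also choose a rational $\nu'\in(0,\nu/b)$.

We describe each point as a set of weighted coordinates. Squared distance is the weight of the symmetric difference. Clearing denominators and duplicating coordinates turns these points into Boolean vectors, up to a common scaling.

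**Definition 5.3 (Point Set of a Tower).** Let $L=1+\sum_j|\mathcal X_j|$. Create $L$ gadgets on disjoint sets of coordinates. Each gadget has one coordinate of weight $2^{-p}$ for every set contained in a member of the tower. It also has nested blocks $O_0\subseteq\dots\subseteq O_J$ of further coordinates, where $O_j$ has weight $a-1+\omega_j$. Its $L$ points are:

- for each $A\in\mathcal X_j$, a point $z_A$ consisting of $O_j$ and the coordinates of all subsets of $A$;
- a *hub*, consisting of $O_J$.

Every gadget point also receives a private coordinate of weight $\nu$.

Finally, create $L^2$ *roots*, arranged in $L$ rows of $L$. Each root consists of a coordinate of weight $\nu-\nu'$ shared with its row, and a private coordinate of weight $\nu'$. There are $n=2L^2$ points in total.

For $A\in\mathcal X_j$, the subset coordinates of $z_A$ have total weight $2^{-j}$. Those it shares with $z_{A'}$ in the same gadget have total weight $2^{|A\cap A'|-p}$.

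**Claim 5.4.** *If the tower is cheap, there is a $\beta$-navigable graph of maximum out-degree at most $4Lk$.*

*Proof.* Let $D$ witness cheapness. Join each point $s$ to the following points, omitting self-loops:

- every point in its own gadget or row;
- the first root of every row;
- the hub and the points $z_A$ with $A\in D$, in every gadget.

Its degree is at most $L(k+3)\le4Lk$.

Consider a target $t$ that is not an out-neighbor of $s$. If $t$ is a root, then $\|s-t\|^2\ge2\nu$. The first root of its row is at squared distance $2\nu'<2\nu/b$ from $t$.

Otherwise $t=z_A$ with $A\in\mathcal X_j$, in a gadget not containing $s$. The supports of $s$ and $t$ are disjoint, so $\|s-t\|^2\ge a-1+2^{-j}+\omega_j$. If $j<J$, take $A'\in D\cap\mathcal X_{j+1}$ with $A'\subset A$. Then
$$\|z_{A'}-t\|^2=2^{-j-1}+\omega_{j+1}-\omega_j+2\nu.$$
If $j=J$, the hub is at squared distance $2^{-J}+2\nu$ from $t$. In both cases, (2) and the choice of $\nu$ give the required progress. $\square$

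**Claim 5.5.** *If the tower is $C$-expensive, every $\alpha$-navigable graph has at least $CL^3k$ edges.*

*Proof.* Fix a root $s$, a gadget, and a target $t=z_A$ in that gadget with $A\in\mathcal X_0$. Since $\|s-t\|^2=a+2\nu$, some out-neighbor $u$ of $s$ satisfies
$$\|u-t\|^2<(a+2\nu)/a\le1+2\nu.$$
Points outside the gadget are at squared distance at least $a+2\nu$ from $t$. The hub is at squared distance at least $1+2\nu$. If $A'\in\mathcal X_j$ and $A'\not\subseteq A$, then $|A\cap A'|\le p-j-1$, so
$$\|z_{A'}-t\|^2\ge1+2^{-j}-2\cdot2^{-j-1}+2\nu=1+2\nu.$$
Hence $u=z_{A'}$ for some $A'\subseteq A$. Since the tower is $C$-expensive, each of the $L^2$ roots has at least $Ck$ out-neighbors in each of the $L$ gadgets. $\square$

*Proof of Theorem 3.* Suppose $(\alpha,\beta)$ is $J$-feasible. On a cheap tower, an algorithm with ratio less than $C/8$ under either objective outputs fewer than $(C/8)\cdot2L^2\cdot4Lk=CL^3k$ edges. By Claim 5.5 and Lemma 5.2, for large $C$ it decides 3SAT with bounded error in time $m^{O(\tau)}$.

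For constant $C$, this time is polynomial. For the other statements, take the largest $C$ for which $\tau\le\log m$. Both the running time and $n$ are then $m^{O(\log m)}$. If $J\ge2$, then $C=\Omega(\log^{(J)}m)=\Omega(\log^{(J)}n)$. If $J=1$, then $C=(\log n)^{\Omega(1)}$.

It remains to choose offsets satisfying (2), using $b<2a$.

*Statements 1 and 2.* Choose $J\ge2$ with $b(1/2+2^{-J})<a$, and let $\omega_1=\dots=\omega_J=2^{-J}$. The inequality for $j=0$ holds by the choice of $J$. The others follow from $by/2<ay\le a-1+y$ for $0<y\le1$, applied with $y=2^{-j}$ and with $y=2^{1-J}$.

*Statement 3.* Take $J=2$, $\omega_1=0$ and $\omega_2=(a-1)/(4a)$. The inequalities for $j=0$ and $j=1$ are both equivalent to $b<2a$. The last one holds provided $a/2\le a-3/4+\omega_2$, that is, $2a^2-2a-1\ge0$. This is true because $a\ge1.17^2>(1+\sqrt3)/2$.

*Statement 4.* Take $J=1$ and $\omega_1=(\sqrt{a^2+1}-a)/2$. Both inequalities are equivalent to $b<a-1+\sqrt{a^2+1}$. $\square$

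### 5.2 Lifting Hypergraphs to Set Containment

A *hypergraph* here is a vertex set $V$ with an explicitly listed probability distribution on subsets of $V$, called edges. The *density* of $S\subseteq V$ is $|S|/|V|$. A *cover* is a set that meets every edge. The hypergraph is *$(\mu,\delta)$-rich* if every set of density at least $\mu$ contains a random edge with probability at least $\delta$.

The next lemma converts any hypergraph into a containment instance. It preserves small covers and richness, and it uses few $p$-sets per $(p-1)$-set. This sparsity is what makes the $\log\log n$ bound tight.

**Lemma 5.6 (Lifting).** *Let $\mathcal H$ have $N$ vertices and edges of size at most $f$, where $f\ge1$. Let $\xi,\delta\in(0,1/2]$ with $N\ge1/\xi$, and set $p=\lceil f/\xi\rceil$. In time $(N/\delta)^{\mathrm{poly}(p)}\mathrm{poly}(|\mathcal H|)$, a randomized algorithm constructs a family $\mathcal Z$ of at least $1/\xi$ sets of size $p-1$ and a family $\mathcal E$ of sets of size $p$.*

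*Write $\partial X=\{Z\in\mathcal Z:Z\subset X\}$. For any fixed $\rho,\mu\ge0$, the following hold with probability at least $1-4\xi$.*

1. *$|\mathcal E|\le16|\mathcal Z|/(\xi^2\delta)$.*
2. *If $\mathcal H$ has a cover of density at most $\rho$, then some family of at most $(\rho+\xi)|\mathcal Z|$ members of $\mathcal Z$ meets $\partial X$ for every $X\in\mathcal E$.*
3. *If $\mathcal H$ is $(\mu,\delta)$-rich, then for every $\mathcal I\subseteq\mathcal Z$ with $|\mathcal I|\ge(\mu+4\xi)|\mathcal Z|$, at least $|\mathcal Z|$ sets $X\in\mathcal E$ satisfy $\partial X\subseteq\mathcal I$.*

**Construction.** Set
$$\Lambda=V\cup\{\bot\},\quad \eta=\frac{\xi\delta}{2|\Lambda|^p},\quad \kappa=\ln(2|\Lambda|),\quad T=\Big\lceil\frac{2p\kappa}{\eta^2}\Big\rceil,\quad K=pT^2.$$

Identify $x\in[K]^p$ with the $p$-set $\{(i,x_i):i\in[p]\}$. Deleting its $i$-th element gives a $(p-1)$-set, which we call the *$i$-th line through $x$*. There are $n_0=pK^{p-1}$ lines, and $n_0\ge T\ge\xi^{-3}$.

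Give each line $Z$ an independent uniform label $\ell(Z)\in\Lambda$. The family $\mathcal Z$ has one member per line. This member is the line itself if its label is not $\bot$, and a dummy set of $p-1$ fresh elements otherwise. We identify subfamilies of $\mathcal Z$ with sets of lines.

Define a distribution on $\Lambda^p$ as follows. Draw an edge of $\mathcal H$, put its vertices in uniformly random distinct positions, and fill the other positions with $\bot$. Let $w(x)$ be the probability that this distribution assigns to the sequence of labels on the $p$ lines through $x$.

Include each $x$ in $\mathcal E$ independently with probability $\lambda w(x)$, where
$$\lambda=\frac{8n_0}{\eta K^p}=\frac8{\eta T^2}\le1.$$

For a set of lines $\mathcal I$, define
$$F(\ell,\mathcal I)=\mathbb E_{x\in[K]^p}\big[w(x)\cdot\mathbf 1\{\partial x\subseteq\mathcal I\}\big].$$
The main step is to bound $F$ from below, even when $\mathcal I$ is chosen after seeing the labels.

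**Claim 5.7.** *Suppose $\mathcal H$ is $(\mu,\delta)$-rich. With probability at least $1-\xi$ over $\ell$, every $\mathcal I$ with $|\mathcal I|\ge(\mu+4\xi)n_0$ has $F(\ell,\mathcal I)\ge\eta$.*

*Proof.* Suppose more than a $\xi$ fraction of labelings fail. Fix a violating set $\mathcal I(\ell)$ for each, and let $\ell$ be uniform among the failing labelings. For each line $Z$, put
$$Y_Z=\big(\ell(Z),\ \mathbf 1\{Z\in\mathcal I(\ell)\}\big).$$
Its entropy $H(Y_Z)$ is at most $\kappa$. We will reveal a small fraction of these variables, so that the lines through a typical point become almost independent while their labels stay almost uniform.

*Step 1: Conditioning.* For each $i\in[p]$, independently choose uniform values $c_{i,1},\dots,c_{i,T}\in[K]$ and a uniform $r_i\in\{0,\dots,T-1\}$. Let $W$ list $Y_Z$ for every line $Z$ that contains some $(i,c_{i,r})$ with $r\le r_i$. At most a $pT/K=1/T$ fraction of the lines is listed, so $H(W)\le\kappa n_0/T$.

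Choose $x$ uniformly and independently, and write $Y_1,\dots,Y_p$ for the variables of its lines. Below, entropies are computed with $x$ and the choices $c,r$ fixed, and are then averaged.

Fix $i$. Without changing the average, we may take $x_i=c_{i,r_i+1}$, since this value is uniform and is not used to define $W$. Let $W^+$ be the list obtained by increasing $r_i$ by one. It determines $W$ and $Y_{-i}=(Y_j)_{j\ne i}$, because the other lines through $x$ contain $(i,x_i)$. Therefore
$$\mathbb E\big[H(Y_i\mid W)-H(Y_i\mid W,Y_{-i})\big]\le\mathbb E\big[H(Y_i\mid W)-H(Y_i\mid W^+)\big]\le\frac\kappa T.\tag{3}$$
The last inequality telescopes over $r_i$, because the $i$-th line does not depend on $x_i$.

Next, $H(\ell)\ge n_0\ln|\Lambda|-\ln(1/\xi)$, and $\ln(1/\xi)\le\kappa\le\kappa n_0/T$. Subadditivity of entropy gives
$$\frac1{n_0}\sum_Z\big(\ln|\Lambda|-H(\ell(Z)\mid W)\big)\le\frac{\ln(1/\xi)+H(W)}{n_0}\le\frac{2\kappa}T.\tag{4}$$

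*Step 2: A product distribution.* Fix $x,c,r$ and a value of $W$. Let $\mathsf P$ be the conditional law of $(Y_1,\dots,Y_p)$. Let $g_i(v)$ be the probability under $\mathsf P$ that the $i$-th line lies in $\mathcal I$, given that its label is $v$. Set $g_i(v)=0$ if that label has probability zero.

Let $\mathsf Q$ be the product law in which line $i$ receives a uniform label $v\in\Lambda$ and then lies in $\mathcal I$ with probability $g_i(v)$.

The divergence $\mathrm{KL}(\mathsf P\|\mathsf Q)$ is the sum of two terms. The first is the divergence of $\mathsf P$ from the product of its marginals. By the chain rule and (3), it averages at most $p\kappa/T$. The second is the total divergence of the $p$ individual labels from uniform. By (4), it averages at most $2p\kappa/T$. Pinsker's and Jensen's inequalities now give
$$\mathbb E\big[\mathrm{TV}(\mathsf P,\mathsf Q)\big]\le\sqrt{3p\kappa/(2T)}\le\eta.\tag{5}$$

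*Step 3: Decoding a vertex set.* For $v\in V$, let
$$\psi(v)=\max\Big\{0,\ \frac1p\sum_ig_i(v)-\xi\Big\}.$$
Form $S\subseteq V$ by including each $v$ independently with probability $\psi(v)$.

By (5), the average probability under $\mathsf Q$ that a line lies in $\mathcal I$ is at least $\mu+4\xi-\eta\ge\mu+3\xi$. The label $\bot$ contributes at most $1/|\Lambda|\le\xi$ to this. Hence the expected density of $S$, over all choices, is at least $\mu+\xi$. It follows that $S$ has density at least $\mu$ with probability at least $\xi$. For a random edge $e$, richness gives
$$\mathbb E\prod_{v\in e}\psi(v)=\Pr[e\subseteq S]\ge\xi\delta.\tag{6}$$

The quantity $w(x)\mathbf 1\{\partial x\subseteq\mathcal I\}$ is a $[0,1]$-valued function of $(Y_1,\dots,Y_p)$. Its expectation under $\mathsf Q$ is
$$|\Lambda|^{-p}\ \mathbb E_{e,\iota}\prod_{v\in e}g_{\iota(v)}(v),$$
where $\iota:e\to[p]$ is a uniformly random injection. Expose $\iota$ one vertex at a time. At most $f\le\xi p$ positions are ever occupied, so the factor for $v$ has conditional expectation at least $\psi(v)$. Combining this with (5) and (6),
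$$\mathbb E\,F(\ell,\mathcal I(\ell))\ge|\Lambda|^{-p}\xi\delta-\eta=\eta.$$
But $F(\ell,\mathcal I(\ell))<\eta$ for every failing labeling, a contradiction. $\square$

*Proof of Lemma 5.6.* The running time is polynomial in $K^p$ and $|\mathcal H|$, which gives the stated bound.

For statement 1, note that $\mathbb E_\ell\, w(x)=|\Lambda|^{-p}$. Thus $\mathbb E|\mathcal E|=16n_0/(\xi\delta)$. By Markov's inequality, the statement fails with probability at most $\xi$.

For statement 2, take all lines whose labels lie in the given cover. For every $X\in\mathcal E$, the labels on $\partial X$ form an edge, so these lines meet $\partial X$. By Chebyshev's inequality, their number exceeds $(\rho+\xi)n_0$ with probability at most $1/(4\xi^2n_0)\le\xi$.

For statement 3, fix a labeling that satisfies Claim 5.7. For each eligible $\mathcal I$, the number of $X\in\mathcal E$ with $\partial X\subseteq\mathcal I$ is a sum of independent indicators. Its mean is at least $\lambda K^p\eta=8n_0$. By a Chernoff bound, it is below $n_0$ with probability at most $e^{-n_0}$. A union bound over $\mathcal I$ gives failure probability at most $(2/e)^{n_0}\le\xi$.

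Including the failure probability of Claim 5.7, the total is at most $4\xi$. $\square$

### 5.3 Proof of Lemma 5.2

We apply the lifting to two kinds of hypergraphs.

**Claim 5.8.** *From a 3SAT formula of size $m$, one can construct the following.*

(a) *For an integer $g\ge2$, in time $m^{\mathrm{poly}(g)}$: a number $\rho$ with $1/\mathrm{poly}(g)\le\rho\le1/g$, and a hypergraph with at least $1/\rho$ vertices and edges of size at most $\mathrm{poly}(g)$. It has a cover of density $\rho$ if the formula is satisfiable, and is $(1-g\rho,\ 2^{-8g-2})$-rich otherwise.*

(b) *For $\varepsilon\in(0,1/2]$, in time $m^{\mathrm{poly}(1/\varepsilon)}$: a hypergraph with at least $1/\varepsilon$ vertices and edges of size at most $\mathrm{poly}(1/\varepsilon)$. It has a cover of density at most $\varepsilon$ if the formula is satisfiable, and is $(\varepsilon,\ 2^{-\mathrm{poly}(1/\varepsilon)})$-rich otherwise.*

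*Proof.* See Appendix A. $\square$

*Proof of Lemma 5.2.* We use induction on $J$.

**Depth one.** Apply Claim 5.8(a) with $g=2C+4$, and lift with $\xi=\rho$ and $\delta=2^{-8g-2}$. Set
$$\mathcal X_0=\mathcal E,\qquad\mathcal X_1=\mathcal Z,\qquad k=2\rho|\mathcal Z|.$$
The lifting fails with probability at most $4\rho\le2/C$. When it succeeds, $|\mathcal X_0|/k\le8/(\rho^3\delta)=2^{O(C)}$, and a satisfiable formula gives a cheap tower. The time is $m^{\mathrm{poly}(C)}$, and $p=\mathrm{poly}(C)$.

Suppose the formula is unsatisfiable, and let $D$ cover $\mathcal X_0$ with $|D|<Ck$. Then $\mathcal Z\setminus D$ has density at least $1-2C\rho=(1-g\rho)+4\xi$. So at least $|\mathcal Z|$ members of $\mathcal E$ contain no member of $D\cap\mathcal Z$, and each of them must itself belong to $D$. This is impossible, since $|\mathcal Z|\ge g\rho|\mathcal Z|>Ck$.

**Adding a layer.** Construct a tower $(\mathcal X'_j)$ of depth $J-1$ with parameter $C'=4C+2$ and budget $k'$. Let $M'=\exp^{(J-1)}(O(C))$ be its guaranteed bound on $|\mathcal X'_0|/k'$, enlarged so that $M'\ge C'$.

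Apply Claim 5.8(b) with $\varepsilon=1/(5M')$. Lift the result with $\xi=\varepsilon$ and $\delta=2^{-\mathrm{poly}(1/\varepsilon)}$, on a ground set disjoint from that of the tower. For families on disjoint ground sets, write $\mathcal A\times\mathcal B=\{A\cup B:A\in\mathcal A,\ B\in\mathcal B\}$. Define
$$\mathcal X_0=\mathcal E\times\mathcal X'_0,\qquad \mathcal X_{j+1}=\mathcal Z\times\mathcal X'_j\quad(0\le j<J),\qquad k=2|\mathcal Z|k'.$$

The total failure probability is at most $2/C'+4\varepsilon\le2/C$. The time is $m^{\mathrm{poly}(M')}$ and the sets have size at most $\mathrm{poly}(M')$, where $\mathrm{poly}(M')=\exp^{(J-1)}(O(C))$. On success,
$$|\mathcal X_0|/k\le8M'/(\varepsilon^2\delta)=2^{\mathrm{poly}(M')}=\exp^{(J)}(O(C)).$$

Suppose the formula is satisfiable. Let $D'$ witness cheapness of the smaller tower. Let $D''\subseteq\mathcal Z$ be the family from Lemma 5.6(2), of size at most $2\varepsilon|\mathcal Z|\le|\mathcal Z|/M'$. Then $(D''\times\mathcal X'_0)\cup(\mathcal Z\times D')$ has size at most $k$ and witnesses cheapness.

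Suppose the formula is unsatisfiable, and let $D$ cover $\mathcal X_0$ with $|D|<Ck=2C|\mathcal Z|k'$. For $Z\in\mathcal Z$, let $D_Z$ consist of the members $A'$ of the smaller tower with $Z\cup A'\in D$. Let $U_Z$ consist of the members of $\mathcal X'_0$ that $D_Z$ does not cover. The family $D_Z\cup U_Z$ covers $\mathcal X'_0$, so $|D_Z|+|U_Z|\ge C'k'$.

For $A\in\mathcal X'_0$, put $\mathcal I_A=\{Z:A\in U_Z\}$. Then
$$\sum_A|\mathcal I_A|=\sum_Z|U_Z|\ge C'|\mathcal Z|k'-|D|>(2C+2)|\mathcal Z|k'.$$
The sets $A$ with $|\mathcal I_A|<|\mathcal Z|/M'$ contribute at most $|\mathcal Z|k'$ to this sum. Hence more than $(2C+1)k'$ sets $A$ have $|\mathcal I_A|\ge|\mathcal Z|/M'=(\varepsilon+4\xi)|\mathcal Z|$.

For each such $A$, Lemma 5.6(3) gives at least $|\mathcal Z|$ sets $X\in\mathcal E$ with $\partial X\subseteq\mathcal I_A$. The set $X\cup A$ contains no member $Z\cup A'$ of $D$, since that would give $Z\in\partial X$ and $A\notin U_Z$. So $X\cup A$ itself belongs to $D$. It follows that $|D|>(2C+1)|\mathcal Z|k'>Ck$, a contradiction. $\square$

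**Remark 5.9 (Other Norms).** For $1\le q\le2$, the distance $\|x-y\|_q^{q/2}$ embeds isometrically into Hilbert space [Sch38]. On Boolean vectors it equals the Euclidean distance. Our algorithms use only distances, so Theorems 1–3 hold in $\ell_q$ with $(\alpha^{q/2},\beta^{q/2})$ in place of $(\alpha,\beta)$ in all conditions and bounds. The threshold for a constant ratio is then $2^{1/q}\alpha$. In particular, the factor $2$ from general metrics is already necessary in Hamming space.

## A Deferred Proof from Section 5

We use Label Cover in the form given by the PCP theorem and parallel repetition of the clause–variable game for 3SAT-5.

**Lemma A.1 ([ALM+98, Raz98]; see [Fei98]).** *There is a constant $c_0>0$ with the following property. For every integer $r\ge1$, a 3SAT formula of size $m$ can be converted in time $m^{O(r)}$ into a biregular bipartite graph on $(U,W)$, with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. Here $|\Sigma|=7^r$ and $|\Sigma'|=2^r$.*

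*A labeling $\sigma$ of $U$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $2^{-c_0r}$ fraction of the edges.*

*Proof of Claim 5.8(a).* This is a version of the reduction of Lund and Yannakakis [LY94]. Take the least $r$ with $2^{-c_0r}\le1/(64g^2)$ and $7^r\ge g$. Let $V=U\times\Sigma$ and $\rho=1/|\Sigma|$.

To draw a hyperedge, choose a uniform $w\in W$, independent uniform edges $e=(u,w)$ and $e'=(u',w)$ at $w$, and a uniform function $\chi:\Sigma'\to\{0,1\}$. The hyperedge is
$$\{(u,y):\chi(\pi_e(y))=0\}\ \cup\ \{(u',y):\chi(\pi_{e'}(y))=1\}.$$
The size and time bounds follow from $r=O(\log g)$. A labeling $\sigma$ satisfying all edges gives the cover $\{(u,\sigma(u)):u\in U\}$, of density $\rho$.

Suppose the formula is unsatisfiable and $S$ has density at least $1-g\rho$. The lists $L_u=\{y:(u,y)\notin S\}$ have average size at most $g$. With probability at least $1/2$, both $L_u$ and $L_{u'}$ are *short*, meaning of size at most $4g$.

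Let $\theta$ be the probability that both are short and $\pi_e(L_u)$ meets $\pi_{e'}(L_{u'})$. Label each $u$ with a random member of its list. Independently, label each $w$ by projecting a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. This satisfies at least a $\theta/(16g^2)$ fraction of the edges in expectation, so $\theta\le1/4$.

Thus, with probability at least $1/4$, the two lists are short and have disjoint projections. Given this, with probability at least $2^{-8g}$ the function $\chi$ equals $1$ on $\pi_e(L_u)$ and $0$ on $\pi_{e'}(L_{u'})$. The hyperedge then lies in $S$. $\square$

*Proof of Claim 5.8(b).* Start from part (a) with $g=\lceil8/\varepsilon^2\rceil$, and let $f$ bound its edge size. Put $t=\lfloor\varepsilon/\rho\rfloor\ge\varepsilon/(2\rho)$. The new vertex set is $V^t$.

A *planting* of $v\in V$ is a random tuple with $v$ in a uniform position and independent uniform vertices elsewhere. To draw a new edge, draw an old edge and replace each of its vertices by an independent planting. Since $t$ and $f$ are at most $\mathrm{poly}(1/\varepsilon)$, the size and time bounds hold.

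If the formula is satisfiable, the tuples with an entry in the old cover form a cover of density at most $t\rho\le\varepsilon$.

Otherwise, let $S\subseteq V^t$ have density $\mu_S\ge\varepsilon$. Let $B$ consist of the vertices whose planting lies in $S$ with probability less than $\varepsilon/2$, and let $\mu_B$ be its density. For a uniform tuple, let $Y$ be the fraction of its entries that lie in $B$. Then
$$\mathbb EY=\mu_B,\qquad \mathrm{Var}\,Y\le\mu_B/t,\qquad \mathbb E[\mathbf 1_SY]\le\mu_B\varepsilon/2\le\mu_B\mu_S/2.$$
By Cauchy–Schwarz,
$$\mu_B\mu_S/2\le\mathbb E[\mathbf 1_S(\mu_B-Y)]\le\sqrt{\mu_S\mu_B/t}.$$
Hence $\mu_B\le4/(t\varepsilon)\le8\rho/\varepsilon^2\le g\rho$. By part (a), an old edge avoids $B$ with probability at least $2^{-8g-2}$. A new edge therefore lies in $S$ with probability at least $2^{-8g-2}(\varepsilon/2)^f=2^{-\mathrm{poly}(1/\varepsilon)}$. $\square$
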